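# Policy Optimization with Linear Temporal Logic Constraints and Deadlines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study policy optimization in an unknown MDP under linear temporal logic (LTL) constraints in which any "eventually" may carry a deadline. Existing sample complexity bounds grow at least linearly with the deadlines. Given a generative model and a lower bound $\beta$ on the nonzero transition probabilities, we remove this dependence entirely. For every formula, $\tilde O(\mathrm{poly}(S)/(\beta\epsilon^2))$ samples per state-action pair give a policy within a factor $1-\epsilon$ of optimal, where $S$ is the number of states. The guarantee holds simultaneously for all values of the deadlines and all monotone measures of effort. Deadlines may recur, overlap and nest, and they are never relaxed. We also show that the degree of the polynomial must depend on the formula, and that the result fails if deadlines may be negated.

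## 1 Introduction

Reinforcement learning (RL) usually describes a task by a scalar cost. LTL-constrained policy optimization instead states the required behavior as a formula and uses cost only to choose among the policies that satisfy it. Voloshin, Le, Chaudhuri and Yue [1] analyzed this problem with a generative model and a lower bound on the nonzero transition probabilities.

However, LTL does not say *when* something must happen. The authors of [1] observed that their policies can take exponentially long to complete one round of a recurring task, and suggested writing time constraints into the formula. This enlarges the automaton, since each deadline $T$ needs a counter with $T$ values.

Existing guarantees pay for these counters. They depend on (i) the size of the product of the MDP and the automaton [1, 4, 6, 7], (ii) a recurrence or transient time of that product [4, 5], or (iii) the length of an episode [8, 9]. In general each of these is at least $T$, and so exponential in the number of bits of the deadline.

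We show that this cost is unnecessary. Our contributions are:

1. **A deadline-free guarantee.** For all of LTL with upper time bounds, the sample complexity is independent of the deadlines and of any horizon or mixing time (Theorem 5.1).
2. **A sharp rate for one-time deadlines and budgets.** We bound the sample complexity of any task by its *ascent*, a quantity that can be arbitrarily smaller than its automaton (Theorem 5.2).
3. **Lower bounds.** The rate in terms of ascent is tight, the exponent in Theorem 5.1 must grow with the formula, and one negated deadline can force $\Omega(T^2)$ samples (Theorem 6.1).

The analysis rests on two martingale inequalities whose hypotheses concern only the order pattern of the sample paths.

## 2 Motivating Examples

**Example 1 (Punctual Loop).** Until its job is done, a robot must visit the office at least every $T_1$ steps and the coffee room at least every $T_2$ steps:
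$$(F_{\le T_1}\,\mathrm{office}\ \wedge\ F_{\le T_2}\,\mathrm{coffee})\ U\ \mathrm{done}.$$
The automaton has order $T_1T_2$ states. Its two counters restart at different times, and the best action depends on both. Our bound for this task is the same for all $T_1,T_2$.

**Example 2 (Fragile Policy).** An agent may toss a coin or step to the goal, and must reach the goal by time $T$. Consider the policy that tosses $T/2$ times and goes to the goal only if most tosses were heads. Changing the bias by $O(T^{-1/2})$ moves its success probability from near $0$ to near $1$. So a simulation lemma that covers *all* policies must depend on $T$. A deadline-free analysis has to use the optimality of the policy.

## 3 Background and Problem Formulation

### 3.1 Labelled MDPs

The environment has $S$ states, $A$ actions, an initial state and an unknown transition kernel $P$. Each state is labelled by a known set of atomic propositions. A *run* is an infinite sequence of consecutive transitions $(s,a,s')$, and a *history* is a finite prefix of a run. Policies may be randomized and history dependent.

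### 3.2 LTL with Deadlines, Utilities, and Tasks

**Definition 3.1 (Deadline formula).** A deadline formula is built from true, false, atomic propositions and their negations, using $\wedge$, $\vee$, next ($X$), until ($U$), release ($R$), and $F_{\le T}$ for $T\in\mathbb N$. The formula $F_{\le T}\chi$ holds at position $i$ if $\chi$ holds somewhere in $[i,i+T]$. The *shape* of a formula is the formula with the numbers $T$ erased.

This is the upward-monotone fragment of parametric LTL [2]. It contains LTL and Prompt-LTL [3].

**Definition 3.2 (Monotone utility).** A monotone utility $u$ maps finite sequences of transitions to a finite subset of $[0,1]$, with $u(w')\ge u(w)$ whenever $w'$ is a subsequence of $w$. On a run, $u$ is evaluated at the first visit to a designated set of states. If there is no such visit, we take its limit along prefixes.

Thus omitting steps never hurts. One example is the indicator that any number of nonnegative costs all stay within their budgets. Another is any finite-valued nonincreasing function of those costs.

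**Definition 3.3 (Task).** A task is a function $f$ from runs to $[0,1]$ that takes finitely many values, each on an $\omega$-regular set.

The function $f=u\cdot\mathbf 1_\varphi$ is a task, because sets of words closed under subsequences are regular [12].

A deterministic Muller automaton computes any task, and synchronizing it with the MDP gives a finite product. We use two standard consequences of the end component analysis of this product [11, Ch. 10]:

* An optimal policy exists, and the optimal values satisfy the Bellman equation.
* If an $\omega$-regular event can be achieved almost surely, then one policy achieves it almost surely under every kernel with the same support.

### 3.3 Problem Formulation

Write $V^P_\pi$ for the expectation of $f$ under policy $\pi$ and kernel $P$, and $V^P_*=\max_\pi V^P_\pi$.

**Problem 1 (Planning with a simulator).** Using samples $s'\sim P(s,a)$ at chosen pairs $(s,a)$, find with probability $1-\delta$ a policy with $V^P_\pi\ge(1-\epsilon)V^P_*$.

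The error is relative, so the guarantee also implies additive error $\epsilon$.

## 4 Approach

### 4.1 Domination, Ascent and Clocks

For a history $h$, let $f_h(\tau)=f(h\tau)$, and let $V^P(h)$ be the optimal expectation of $f_h$ from the last state of $h$. We say that $h$ *dominates* $h'$ if they end in the same state and $f_h\ge f_{h'}$. Then $V^P(h)\ge V^P(h')$ for every $P$. Appending the same transitions to both histories preserves domination.

**Definition 4.1 (Ascent).** The ascent of a task is the largest number of prefixes of one run of which none is dominated by an earlier one.

**Definition 4.2 (Clocked task).** A task has *$N$ modes and $c$ clocks* if each history $h$ can be given a mode $x(h)$, from a set of size $N$, and a vector $\mathbf k(h)\in\mathbb N^c$, such that:

1. Clocks start at zero, and at each step each clock either increases by one or is set to zero.
2. If $h$ is a prefix of $h'$, $x(h)=x(h')$ and $\mathbf k(h)\le\mathbf k(h')$, then $h$ dominates $h'$.

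**Proposition 4.1 (Formulas are clocked).** For every shape there are $N_0$ and $c$ such that, for all deadlines and all monotone utilities, $u\cdot\mathbf 1_\varphi$ has at most $N_0S$ modes and $c$ clocks.

### 4.2 High-Level Intuition

**Variation replaces the horizon.** Under optimal play, the value $M_t=V^P(h_t)$ is a martingale. If the kernel changes by a relative amount $\eta$, each step acquires a drift of at most $\eta$ times its expected size. The total loss is therefore at most $\eta\,\mathbb E\sum_t|M_{t+1}-M_t|$.

**One-time deadlines.** A bounded martingale can accumulate large variation by diffusing through many levels. Doing so creates long increasing subsequences, which bounded ascent forbids.

**Recurring deadlines.** When clocks restart, the ascent can grow with the deadlines. We then cut time into nested blocks according to the restarts. All clocks tick at the same rate, so each block contains two visits to one mode whose clock vectors enclose a point of a coarse grid. Among the sub-blocks of a block, one cannot lie entirely above an earlier one that encloses the same point. This bounds the variation one level at a time.

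### 4.3 Additional Assumptions and Definitions

**Assumption 1 (Lower bound).** Every nonzero entry of $P$ is at least a known $\beta>0$.

This is the assumption of [1]. Without some assumption, LTL objectives are not PAC-learnable in general [10].

Two kernels are *$\eta$-close* if $|P-P'|\le\eta\min(P,P')$ entrywise. In particular they have the same support. Relative to a kernel $P$, we use the following terms.

* An action is *greedy* at $h$ if it attains the maximum in the Bellman equation.
* A history $h$ is *settled* if some policy achieves $f_h\ge V^P(h)$ almost surely.
* A path is *rising* if it uses greedy actions and transitions of positive probability, and $V^P$ never decreases along it.

All three can be computed on the finite product.

### 4.4 Main Algorithm: Planning along Rising Paths

For a kernel $P$, define the policy $\pi_P$ as follows. At an unsettled history, play the first action of a shortest rising path to a settled history. At the first settled history $h$, switch to a policy that achieves $f_h\ge V^P(h)$ almost surely under every kernel with the support of $P$. Lemma A.1 shows that this is well defined.

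> **Algorithm 1.** Draw $n$ samples from each state-action pair of the MDP. Form the empirical kernel $\widehat P$. Return $\pi_{\widehat P}$.

The samples are drawn from the MDP and shared by all automaton states. Correctness follows from two simulation lemmas.

**Proposition 4.2 (Simulation lemma, ascent).** If $f$ has ascent at most $K$ and $P,P'$ are $\eta$-close with $\eta<1$, then
$$V^{P'}_{\pi_P}\ \ge\ \Big(\frac{1-\eta}{1+\eta}\Big)^{K}V^P_*.$$

**Proposition 4.3 (Simulation lemma, clocks).** For every $c$ there is $C$ such that the following holds. Let $f$ have $N$ modes and $c$ clocks, and let $\epsilon\in(0,1)$. Suppose the nonzero entries of $P$ and $P'$ are at least $\beta\le1/2$, and the kernels are $\eta$-close with
$$\eta\le\epsilon\,\big(2N\log\tfrac{2}{\beta\epsilon}\big)^{-C}.$$
Then $V^{P'}_{\pi_P}\ge(1-\epsilon/2)V^P_*$.

## 5 End-To-End Guarantees

Throughout, Assumption 1 holds and $\epsilon,\delta\in(0,1)$.

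**Theorem 5.1 (Deadline-free sample complexity).** For every shape there is a constant $C$ such that, if
$$n\ \ge\ \frac{\big(2S\log\frac{4}{\beta\epsilon}\big)^{C}}{\beta\epsilon^2}\,\log\frac{2S^2A}{\delta},$$
then the following holds with probability at least $1-\delta$. For every formula $\varphi$ of that shape and every monotone utility $u$, the policy returned by Algorithm 1 for $f=u\cdot\mathbf 1_\varphi$ satisfies $V^P_\pi\ge(1-\epsilon)V^P_*$.

**Theorem 5.2 (Sharp rate in the ascent).** If
$$n\ \ge\ \frac{192K^2}{\beta\epsilon^2}\log\frac{2S^2A}{\delta},$$
then the same conclusion holds simultaneously for all tasks of ascent at most $K$.

For instance, take $f=u\cdot\mathbf 1_\varphi$ with $\varphi=\varphi_0\wedge\bigwedge_{j\le k}F_{\le T_j}p_j$. Here the $p_j$ are propositions and $\varphi_0$ has a deterministic automaton with $Q$ states. Along a run, the record of which $p_j$ have occurred and whether $u$ has been evaluated takes at most $k+2$ values. If two prefixes agree on this record, the MDP state and the automaton state, then the earlier dominates the later. Hence $K\le SQ(k+2)$, although an automaton for $\varphi$ must in general track the time and $2^k$ subsets.

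We can also put satisfaction first and effort second, as in [1]. Let $p_\pi=\mathbb P[\pi\models\varphi]$, assume $p^*=\max_\pi p_\pi>0$, and let $U_\pi=\mathbb E_\pi[u\mid\varphi]$.

**Corollary 5.3 (Probability and effort optimality).** Let $\epsilon_\varphi,\epsilon_V\in(0,1)$. With the samples of Theorem 5.1 for $\epsilon=\epsilon_\varphi\epsilon_V/2$, we obtain with probability $1-\delta$ a policy satisfying

(i) $p_\pi\ge(1-\epsilon_\varphi)p^*$, and (ii) $U_\pi\ge U_{\pi^*}-\epsilon_V$ for every $\pi^*$ with $p_{\pi^*}=p^*$.

## 6 Lower Bounds

**Theorem 6.1.** Let $\delta=1/4$ and $\epsilon\le1/12$. The following bounds on the total number of samples hold for all learners, including adaptive ones.

(a) For $\beta\le1/4$ and $m\ge1$, some task of ascent at most $6(m+1)$ on six states needs $\Omega(m^2/(\beta\epsilon^2))$ samples.

(b) For every $k$ there is a shape with $2k$ deadlines such that, for every $m\ge2$, some formula of that shape needs $\Omega(m^{2k}/\epsilon^2)$ samples on MDPs with $O(km^2)$ states and $\beta=1/4$.

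(c) For $T\ge4$, the formula $X\big((F_{\le T}\,p)\ U\ \neg F_{\le T}\neg p\big)$ needs $\Omega(T^2)$ samples on five states with $\beta=1/4$, even for additive error $1/4$.

By (a), Theorem 5.2 is tight in $K$, $\beta$ and $\epsilon$. By (b), no single exponent works for all shapes in Theorem 5.1. By (c), Definition 3.1 cannot be closed under negation.

## 7 Related Work

**LTL + RL.** The bound of [1] depends on the size of the product and on a bound on its value function. Perez, Somenzi and Trivedi [4] use the product size and a recurrence time. Wagner, Witzman and Ong [5] obtain the nearly optimal rate $\tilde O(1/p+B/\epsilon^2)$ per pair, in terms of a transition lower bound $p$ and a transient time $B$. With a recurring deadline, $B$ can be exponential in $T$: a fair coin takes order $2^T$ steps to violate $GF_{\le T}\,\mathrm{heads}$.

**Perturbation and horizon-free bounds.** The closest results are those of Solan [6] and Chatterjee [7]. Using the Freidlin–Wentzell tree formula, they show that a relative perturbation $\eta$ changes values by $O(\eta Z)$ when $\eta Z\le1$, where $Z$ is the number of states. In our setting $Z$ is the size of the product. Proposition 4.2 replaces $Z$ by the ascent, and Proposition 4.3 applies even when the ascent grows with the deadlines. For finite-horizon rewards, Li, Wang and Yang [8] and Zhang, Ji and Du [9] make the number of *episodes* independent of the horizon, without Assumption 1. Each episode still costs $T$ transitions.

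**Verification and planning.** The logic comes from [2, 3]. Exact planning with binary budgets or horizons is computationally hard [15, 16]. Our proofs use three classical tools: formula progression [13], the labelling behind patience sorting [14], and Doob's upcrossing argument.

## 8 Discussion

Under the sampling assumptions of [1], a temporal task can be made punctual at a statistical cost that does not depend on the deadlines. One data set serves every later choice of deadlines and budgets.

The guarantee concerns samples only, since the planner still works on the full product. Effort is measured by a bounded monotone utility, so the long-run average cost of [1] is not covered. Finally, our exponent $C$ grows as a tower in the nesting depth of the formula, while Theorem 6.1(b) forces only linear growth in the number of deadlines. Its true order remains open.

## Appendix A. Analysis: Statements with Proof

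We first derive Section 5 from the propositions. Sections A.2–A.5 prove the simulation lemmas, A.6 treats formulas, and A.7 proves the lower bounds.

### A.1 Sample Complexity Guarantees

**Proof of Theorems 5.1 and 5.2.** Let $\eta\le1$ and $n\ge\frac{12}{\beta\eta^2}\log\frac{2S^2A}{\delta}$. Zero entries of $P$ are estimated exactly. By the multiplicative Chernoff bound and a union bound, $|\widehat P-P|\le\eta P/2$ entrywise with probability at least $1-\delta$. On this event, which does not depend on the task, the kernels are $\eta$-close and their nonzero entries are at least $\beta/2$.

For Theorem 5.1, take the $\eta$ given by Propositions 4.1 and 4.3, with $\beta/2$ in place of $\beta$. For Theorem 5.2, take $\eta=\epsilon/(4K)$, so that the factor in Proposition 4.2 is at least $1-2\eta K=1-\epsilon/2$. Applying the simulation lemma once in each direction gives
$$V^P_{\pi_{\widehat P}}\ \ge\ (1-\tfrac\epsilon2)V^{\widehat P}_*\ \ge\ (1-\tfrac\epsilon2)V^{\widehat P}_{\pi_P}\ \ge\ (1-\tfrac\epsilon2)^2V^P_*.\qquad\square$$

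**Proof of Corollary 5.3.** Put $\lambda=\epsilon_\varphi/2$ and use the monotone utility $1-\lambda+\lambda u$. Then
$$p_\pi(1-\lambda+\lambda U_\pi)\ge(1-\epsilon)\,p^*(1-\lambda+\lambda U_{\pi^*}).$$
This gives $p_\pi\ge(1-\epsilon)(1-\lambda)p^*$, which implies (i). Since $p_\pi\le p^*$, it also gives $\lambda U_\pi\ge\lambda U_{\pi^*}-\epsilon$, which is (ii). $\square$

### A.2 Settling

A *stretch* is a sequence of consecutive prefixes of a run. It is *undominated* if no member is dominated by an earlier member. Let $L$ bound the number of members of an undominated stretch. Such an $L$ exists because the product is finite. Let $\zeta$ be the first time at which the history is settled relative to $P$.

**Lemma A.1.** From every history there is a rising path to a settled history with fewer than $L$ steps. If $P'$ has the support of $P$, and both have nonzero entries at least $\beta$, then under $\pi_P$ and $P'$,
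$$\mathbb P[\zeta>iL]\le(1-\beta^L)^i,\qquad V^{P'}_{\pi_P}\ge\mathbb E\,V^P(h_\zeta).$$
Moreover $V^P_*\ge\beta^L\bar v$, where $\bar v$ is the largest value of $V^P$ on reachable histories.

*Proof.* Write $V=V^P$, which takes finitely many values. Among the histories reachable from $h$ by rising paths, let $h^*$ have the largest value. A greedy action at $h^*$ has no successor of larger value, so all its successors have value $V(h^*)$. By induction, $V$ is constant along greedy play from $h^*$.

An optimal policy from $h^*$ is almost surely greedy and satisfies $V(h_t)=\mathbb E[f\mid h_t]$. By martingale convergence, $f=V(h^*)$ almost surely under this policy. So $h^*$ is settled.

Now take a shortest rising path $h_0,\dots,h_m$ to a settled history. Suppose that $h_i$ dominates $h_j$ with $i<j$. Then $V(h_i)=V(h_j)$. Whenever $g'$ dominates $g$, $V(g')=V(g)$, and $a$ is greedy at $g$, we have
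$$V(g')\ge\sum_{s'}P(s,a,s')V(g'as')\ge\sum_{s'}P(s,a,s')V(gas')=V(g'),$$
where $s$ is the common last state. So $a$ is greedy at $g'$, and corresponding successors have equal values. We can therefore replay from $h_i$ the transitions that follow $h_j$. This gives a shorter rising path. Its end dominates $h_m$ and has the same value, so it is settled, a contradiction. Thus the path is undominated and $m<L$.

At each step before $\zeta$, the length of a shortest such path drops by one with probability at least $\beta$. This gives the tail bound. The value bound follows from the definition of $\pi_P$ after $\zeta$.

Finally, a shortest reachable history of value $\bar v$ has no prefix dominated by an earlier one, since otherwise we could delete the part between them. It therefore has fewer than $L$ steps, and $V^P_*\ge\beta^L\bar v$. $\square$

### A.3 Two Martingale Inequalities

Let $(M_t)$ be adapted to $(\mathcal F_t)$, with values in $[0,1]$ and $M_0$ constant. Put $\Delta_t=M_{t+1}-M_t$. Call $M$ *$\eta$-fair* if
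$$\big|\mathbb E[\Delta_t\mid\mathcal F_t]\big|\le\eta\,\mathbb E\big[|\Delta_t|\mid\mathcal F_t\big]\quad\text{for all }t.$$

**Lemma A.2 (Increasing subsequences).** Suppose $M$ is $\eta$-fair and its paths have no strictly increasing subsequence of length $K+1$. Then $\mathbb EM_t\ge\rho^{-K}M_0$, where $\rho=\frac{1+\eta}{1-\eta}$.

*Proof.* Label time $t$ by the length of the longest strictly increasing subsequence ending at $t$. Along the times with a given label, $M$ is nonincreasing. For $1\le\ell\le K$, let $a_\ell(t)$ be the value of $M$ at the last time up to $t$ with label $\ell$, or $1$ if there is none. Each $a_\ell$ is adapted and nonincreasing, and some $a_\ell(t)$ equals $M_t$. Define
$$\Psi_t(v)=\int_0^v\rho^{-\#\{\ell\,:\,a_\ell(t)>y\}}\,dy .$$
This function is convex. On $[0,1]$ it satisfies $\rho^{-K}v\le\Psi_t(v)\le\Psi_{t+1}(v)\le v$.

If its left slope at $M_t$ is $s$, then its right slope there is at least $\rho s$. Hence
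$$\Psi_{t+1}(M_{t+1})-\Psi_t(M_t)\ge s\,(\rho\Delta_t^+-\Delta_t^-).$$
By fairness, the right side has nonnegative conditional mean. So $\mathbb EM_t\ge\mathbb E\Psi_t(M_t)\ge\Psi_0(M_0)\ge\rho^{-K}M_0$. $\square$

The second inequality replaces single times by time intervals. Write $\operatorname{osc}(B)=\max_BM-\min_BM$. Intervals $B_1,\dots,B_k$, listed in time order, form a *staircase* if $\max_{B_i}M<\min_{B_{i+1}}M$ for all $i$.

**Lemma A.3 (Staircases).** Let $\sigma\le\kappa$ be bounded stopping times. Cut $[\sigma,\kappa]$ at stopping times into blocks of positive length, with neighbouring blocks sharing an endpoint. Suppose no $K+1$ blocks form a staircase. Put
$$\omega=\operatorname{osc}([\sigma,\kappa]),\qquad D=\sum_{\sigma\le t<\kappa}\big|\mathbb E[\Delta_t\mid\mathcal F_t]\big|.$$
Then, for $\Lambda\ge1$ and $\theta=e^{-\Lambda}$,
$$\mathbb E\sum_B\operatorname{osc}(B)\le55K\Lambda\,\mathbb E[\omega+D]+4\theta\,\mathbb E[\kappa-\sigma].$$

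*Proof.* Label each block by the length of the longest staircase ending with it. The label is known when the block ends. If $B$ precedes $B'$ and has the same label, then $\max_BM\ge\min_{B'}M$.

Fix a label. Its first block contributes at most $\omega$. From the end of that block onwards, let $a_t$ be the minimum of $\max_BM$ over the blocks $B$ with this label that have ended by time $t$. The process $a$ is adapted and nonincreasing, with total decrease at most $\omega$. Put $Y=M-a$.

Let $B$ be a later block with this label, and let $v_B$ be the decrease of $a$ on $B$. At the end of $B$, the value of $a$ lies in $[\min_BM,\max_BM]$. It is at distance at least $\operatorname{osc}(B)/2$ from one end of that interval. So for every $\lambda\in[v_B,\ \operatorname{osc}(B)/4-v_B/2]$, the process $Y$ crosses $[\lambda,2\lambda]$ or $[-2\lambda,-\lambda]$ during $B$, in one direction or the other. Therefore
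$$\operatorname{osc}(B)\le6v_B+4\theta+4\int_\theta^1\mathbf 1\{\text{such a crossing occurs in }B\}\,d\lambda. \tag{1}$$

Let $J$ count the upcrossings by $Y$ of a fixed interval of length $\lambda$. Doob's buy-low, sell-high strategy gives $\mathcal F_t$-measurable $\xi_t\in\{0,1\}$ with
$$\lambda J\le\sum_t\xi_t(Y_{t+1}-Y_t)+(\max Y-\min Y)\le\sum_t\xi_t\Delta_t+3\omega .$$
So $\mathbb EJ\le\mathbb E[D+3\omega]/\lambda$. The same bound holds for downcrossings.

Sum (1) over the blocks with this label, counting two intervals and two directions. Apart from $4\theta$ per block, the expected total, including the first block, is at most
$$7\,\mathbb E\omega+16\Lambda\,\mathbb E[D+3\omega]\le55\Lambda\,\mathbb E[\omega+D].$$
There are at most $K$ labels and at most $\kappa-\sigma$ blocks. $\square$

### A.4 Combinatorics of Clocks

In this section the task has $N$ modes and $c$ clocks. A clock *vanishes* when its value is zero.

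**Lemma A.4.** Undominated stretches have at most $L_c$ members, where $L_0=N$ and $L_j=L_{j-1}+N(L_{j-1}+1)^j$.

*Proof.* We show that $L_j$ bounds undominated stretches in which at most $j$ clocks ever vanish. For $j=0$ all clocks increase, so no mode can repeat.

Suppose the set $I$ of clocks that vanish has size $j$. By induction, each clock of $I$ vanishes among any $L_{j-1}+1$ consecutive members. So after the first $L_{j-1}$ members, these clocks are at most $L_{j-1}$. No two of the remaining members agree on the mode and on all clocks of $I$, because the other clocks increase. $\square$

Fix a run and an integer $H\ge2$. Write $x(t)$ and $\mathbf k(t)$ for the mode and clocks at times $t\le H$. Let $r=\lceil\log_2H\rceil+1$, and define the grid
$$\mathcal G_R=\{z2^i:\ 0\le z\le R,\ 0\le i<r\}.$$
If $0\le a<b\le H$ are integers with $b\le R(b-a)/2$, then $[a,b]$ contains a point of $\mathcal G_R$. Indeed, choose $2^i\le b-a<2^{i+1}$ and take a multiple of $2^i$ in $[a,b]$.

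A *window* $W$ is a nonempty set of consecutive times. For a set $I$ of clocks, $W$ is *$I$-fresh* if every clock of $I$ is at most $2|W|$ throughout $W$. It *straddles* a pair $(x,\mathbf g)$ if it contains times $t,t'$, both of mode $x$, with $\mathbf k_I(t)\le\mathbf g\le\mathbf k_I(t')$.

Define
$$R_0=1,\qquad m_j=2N\big(r(R_{j-1}+1)\big)^j+2,\qquad R_j=8m_j^{j+1}.$$

**Lemma A.5 (Straddling).** If $|I|=j$, then every $I$-fresh window straddles some $(x,\mathbf g)$ with $\mathbf g\in\mathcal G_{R_j}^I$.

*Proof.* The case $j=0$ is trivial. Let $j\ge1$ and $m=m_j$. By passing to a subwindow, assume that no proper subwindow of $W$ is $I$-fresh. If $|W|<m^{j+1}$, all clock values of $I$ in $W$ already lie in the grid, and we take $t=t'$.

Otherwise, start with a subwindow of length at least $|W|/2$ and divisible by $m^{j+1}$. Cut it into $m$ equal pieces. If some clock of $I$ vanishes in the current window but not in one of its pieces, pass to that piece and repeat. Each repetition enlarges the set of clocks that do not vanish, so there are at most $j$ repetitions.

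We end with $m$ consecutive pieces of common length $\ell\ge|W|/(2m^{j+1})$ and a partition $I=I_0\cup I_1$. The clocks of $I_0$ vanish in no piece, and those of $I_1$ vanish in every piece. Every piece after the first is $I_1$-fresh. By minimality of $W$, the set $I_0$ is nonempty.

By induction, each of the $m/2$ even-numbered pieces straddles a pair whose vector lies in $\mathcal G_{R_{j-1}}^{I_1}$. There are fewer than $m/2$ such pairs, so two of these pieces straddle the same $(x,\mathbf g)$. Choose $t$ in the earlier piece and $t'$ in the later one, both of mode $x$, with $\mathbf k_{I_1}(t)\le\mathbf g\le\mathbf k_{I_1}(t')$.

For $i\in I_0$ we have $k_i(t')-k_i(t)=t'-t\ge\ell$ and $k_i(t')\le2|W|\le R_j\ell/2$. So $[k_i(t),k_i(t')]$ contains a point of $\mathcal G_{R_j}$. These points extend $\mathbf g$ to all of $I$. $\square$

### A.5 Simulation Lemmas

Run $\pi_P$ under $P'$ and put $M_t=V^P(h_{t\wedge\zeta})$. Before $\zeta$ the actions are greedy, so $\Delta_t$ has conditional mean zero under $P$. Since $|P'-P|\le\eta P'$, the process $M$ is $\eta$-fair under $P'$.

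**Proof of Proposition 4.2.** In a strictly increasing subsequence of $M$, no history is dominated by an earlier one. Its length is therefore at most $K$. Apply Lemma A.2, let $t\to\infty$, and use Lemma A.1. $\square$

**Proof of Proposition 4.3.** Let $L=L_c$. If $\bar v=0$ there is nothing to prove. Otherwise divide all values by $\bar v$, so that $M_t\in[0,1]$ and $M_0\ge\beta^L$. Set
$$H=L\Big\lceil\beta^{-L}\log\frac{4}{\epsilon\beta^L}\Big\rceil,\qquad\theta=\frac{\beta^L}{H},\qquad\Lambda=\log\frac1\theta .$$
Then $\theta H\le M_0$, and Lemma A.1 gives $\mathbb P[\zeta>H]\le\epsilon M_0/4$. Let
$$\mathcal V=\mathbb E\sum_{t<H}|\Delta_t|,\qquad Z=M_0+\eta\mathcal V,\qquad K=1+N|\mathcal G_{R_c}|^c.$$
By fairness, the expected total absolute drift up to time $H$ is at most $\eta\mathcal V$. We will bound $\mathcal V$ by a multiple of $Z$.

*Step 1: nested blocks.* A block of level $j$ will be an interval $[\sigma,\kappa]$ such that at most $j$ clocks vanish strictly between $\sigma$ and $\kappa$. The only block of level $c$ is $[0,\zeta\wedge H]$.

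For $j\ge1$, cut each block of level $j$ into *rounds*. A round starting at $\tau$ ends at the first $t$ such that at least $j$ different clocks have vanished in $(\tau,t]$, or at $\kappa$ if that comes first. The rounds are the blocks of level $j-1$. Collect them into *groups* of $r$ consecutive rounds, where the last group may be smaller.

Blocks of level $0$ are cut into single steps, which form level $-1$. All cuts occur at stopping times.

*Step 2: staircases are short.* Consider a block of level $j\ge1$, and let $I$ be the set of clocks that vanish strictly inside it. Take any group other than the last, with round endpoints $\tau_0<\dots<\tau_r<\kappa$. Every clock of $I$ vanishes in each $(\tau_{i-1},\tau_i]$.

Put $\ell_i=\tau_r-\tau_i$. Since $\ell_0\le2^{r-1}$ and $\ell_{r-1}\ge1$, some $1\le i<r$ has $\ell_{i-1}\le2\ell_i$. The window $(\tau_i,\tau_r]$ is then $I$-fresh. By Lemma A.5 it straddles one of at most $K-1$ pairs $(x,\mathbf g)$.

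Suppose the windows of two groups straddle the same pair. Then there are times $t$ in the earlier window and $t'$ in the later one with the same mode and
$$\mathbf k_I(t)\le\mathbf g\le\mathbf k_I(t').$$
The clocks outside $I$ increase from $t$ to $t'$. So $h_t$ dominates $h_{t'}$, and $M_t\ge M_{t'}$. These two groups cannot belong to one staircase. Allowing for the last group, a staircase of groups has at most $K$ members.

In a block of level $0$, two steps that start in the same mode cannot belong to one staircase. So staircases of steps have at most $N\le K$ members.

*Step 3: recursion.* Let $\Omega_j$ be the expected sum of the oscillations of the blocks of level $j$, so that $\Omega_{-1}=\mathcal V$. Apply Lemma A.3 to the groups (or, at level $0$, the steps) of each block of level $j$, and sum over these blocks. A group has at most $r$ rounds, each oscillating no more than the group. Hence
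$$\Omega_{j-1}\le r\big(55K\Lambda(\Omega_j+\eta\mathcal V)+4\theta H\big),$$
and so $\Omega_{j-1}+Z\le56rK\Lambda(\Omega_j+Z)$.

At the top level, optional stopping gives $\lambda\,\mathbb P[\max_{t\le H}M_t\ge\lambda]\le Z$. Integrating over $\lambda\in[\theta,1]$ gives $\Omega_c\le\theta+\Lambda Z\le2\Lambda Z$. Therefore
$$\mathcal V\le\Gamma(M_0+\eta\mathcal V),\qquad\text{where }\Gamma=3\Lambda(56rK\Lambda)^{c+1}.$$

*Step 4: conclusion.* The quantity $\mathcal V$ is finite. So if $\eta\le\epsilon/(8\Gamma)$, then $\mathcal V\le2\Gamma M_0$, and
$$\mathbb EM_\zeta\ge\mathbb EM_H-\mathbb P[\zeta>H]\ge M_0-\eta\mathcal V-\tfrac\epsilon4M_0\ge(1-\tfrac\epsilon2)M_0 .$$
Lemma A.1 turns this into the claimed bound on the value.

For fixed $c$, the number $L$ is polynomial in $N$. Both $r$ and $\Lambda$ are $O(L\log\frac2{\beta\epsilon})$, and $K$ is polynomial in $N$ and $r$. Thus $8\Gamma\le(2N\log\frac2{\beta\epsilon})^C$ for some $C$ depending only on $c$. $\square$

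### A.6 Formulas Are Clocked

**Proof of Proposition 4.1.** Let $F_{\le T_j}\chi_j$ enumerate the occurrences of timed subformulas. We summarize an infinite label word by $(\sigma,d)$. Here $\sigma_\psi$ is the truth value of the subformula $\psi$ at position $0$, and $d_j\in\mathbb N\cup\{\infty\}$ is the first position at which $\chi_j$ holds. Below we treat $\sigma$ and $d$ as free variables.

Fix a finite label word $w=w_0\cdots w_{m-1}$. For $i<m$, the *test* $[j,i]$ is the condition $d_j\le i+T_j-m$. Define Boolean functions $\Phi_w(\psi,i)$ of $(\sigma,d)$ by $\Phi_w(\psi,m)=\sigma_\psi$ and, for $i<m$, by the following rules.

* Literals are evaluated on $w_i$, the connectives $\wedge,\vee$ act pointwise, and $\Phi_w(X\psi,i)=\Phi_w(\psi,i+1)$.
* For until and release, $\Phi_w(\psi,i)=b_i\vee(a_i\wedge\Phi_w(\psi,i+1))$. For $\psi_1U\psi_2$, take $a_i=\Phi_w(\psi_1,i)$ and $b_i=\Phi_w(\psi_2,i)$. For $\psi_1R\psi_2$, take $a_i=\Phi_w(\psi_2,i)$ and $b_i=a_i\wedge\Phi_w(\psi_1,i)$.
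* $\Phi_w(F_{\le T_j}\chi_j,i)=[j,i]\vee\bigvee_{l=i}^{\min(i+T_j,\,m-1)}\Phi_w(\chi_j,l)$.

When $(\sigma,d)$ summarizes a continuation of $w$, the value $\Phi_w(\psi,i)$ is the truth value of $\psi$ at position $i$ of the whole word.

*Step 1: few tests are needed.* We prove two statements by induction on $\psi$, with bounds that depend only on its shape.

(a) The positions $0,\dots,m$ can be colored with boundedly many colors so that $\Phi_w(\psi,i)\le\Phi_w(\psi,i')$ whenever $i<i'$ have the same color.

(b) Each $\Phi_w(\psi,i)$ is a positive Boolean combination of the $\sigma$ variables and boundedly many tests.

Position $m$ always gets its own color. For literals, color by truth value. For $\wedge$ and $\vee$, use pairs of colors. For $X$, shift the colors.

For $F_{\le T_j}\chi_j$, only the last position of each $\chi_j$-color in $[i,\min(i+T_j,m-1)]$ matters in the disjunction. This gives (b). Color $i$ by the set of colors in that interval. Along a color class these last positions move weakly right and the test $[j,i]$ weakens, which gives (a).

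For until and release, use a common refinement of the colorings of $\psi_1$ and $\psi_2$, and put $b_m=\sigma_\psi$. Then
$$\Phi_w(\psi,i)=\bigvee_{l=i}^m\Big(b_l\wedge\bigwedge_{i\le l'<l}a_{l'}\Big).$$
Let the *type* of $(i,l)$ be the color of $l$ together with the set of colors in $[i,l)$. In the conjunction, only the first occurrence from $i$ of each of those colors matters. Among the $l$ of one type, only the last therefore matters. This gives (b).

Color $i$ by the set of types that occur for it. Let $i<i'$ have the same new color, and let $l$ and $l'$ be the last representatives of one type for $i$ and $i'$. First occurrences from $i'$ are no earlier than those from $i$. Also $l\le l'$. Otherwise $[i',l')\subseteq[i',l)\subseteq[i,l)$, so $(i',l)$ would have the same type, contradicting the choice of $l'$. Each disjunct for $i$ thus implies the matching disjunct for $i'$, which gives (a).

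*Step 2: discarded tests never return.* Call a test $d_j\le e$ *essential* for $w$ if $e\ge0$ and changing $d_j$ from $e$ to $e+1$ can change $\Phi_w(\varphi,0)$. Every representation of this function contains all essential tests. By Step 1 there are at most $c$ of them, where $c$ depends only on the shape.

Conversely, some positive representation uses only essential tests. A test with $e<0$ is false. Any other inessential test can be replaced by the next weaker test on $d_j$ in the representation, or by true if there is none, without changing the function.

Let $w'$ extend $w$ by one letter. The rules show that $\Phi_{w'}(\varphi,0)$ is obtained from $\Phi_w(\varphi,0)$ by substituting
$$\sigma_\psi\mapsto\Phi_{w'}(\psi,m),\qquad d_j\mapsto\begin{cases}0&\text{if }\Phi_{w'}(\chi_j,m)\text{ holds},\\ d_j+1&\text{otherwise.}\end{cases}$$
An essential test $[j,i]$ of $w$ becomes the disjunction of $\Phi_{w'}(\chi_j,m)$ with the test $[j,i]$ of $w'$. The functions $\Phi_{w'}(\cdot,m)$ involve only tests $[j,m]$. So every essential test of $w'$ either was essential for $w$ or is a new test $[j,m]$.

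*Step 3: modes and clocks.* Let $w$ be the label word of a history. Keep $c$ slots, and let each test stay in one slot for as long as it is essential. A slot holding $[j,i]$ has clock $m-1-i$, and an empty slot has clock $0$. By Step 2, each clock increases by one or is set to zero at every step.

The mode records four things: the MDP state; the index $j$ in each occupied slot; a monotone Boolean function expressing $\Phi_w(\varphi,0)$ in terms of $\sigma$ and the slots; and whether $u$ has been evaluated. There are at most $N_0S$ modes, with $N_0$ depending only on the shape.

A slot with clock $k$ tests $d_j\le T_j-1-k$. So within one mode, smaller clocks accept every continuation that larger clocks accept. If the first history is also a prefix of the second, then its utility is at least as large on every continuation. It therefore dominates the second. $\square$

### A.7 Lower Bounds

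**Proof of Theorem 6.1.** In each construction, the first action commits to one of two *arms*. The arms have the same structure but different probabilities, and two instances are obtained by swapping those probabilities.

In each case an acceptable policy picks the better arm with probability above $1/2$, so it identifies the instance. If one sample has KL divergence at most $\gamma$ between the instances, the chain rule and Pinsker's inequality show that $\Omega(1/\gamma)$ samples are needed. For (a) and (b) it suffices that the arm values have ratio at least $1+4\epsilon$, because $1/(1+4\epsilon)\le1-3\epsilon$.

(a) Each arm has a waiting state and a good state, and the arms share a sink. The waiting state moves to the good state with probability $q$, moves to the sink with probability $\beta$, and otherwise stays. The good state returns to the waiting state.

The task is to visit a good state $m$ times. Its ascent is at most $6(m+1)$, and an arm has value $(q/(q+\beta))^m$. Take $q\in\{\beta,(1+\alpha)\beta\}$ with $\alpha=12\epsilon/m$. The ratio of values is at least $(1+\alpha/3)^m\ge1+4\epsilon$, and $\gamma=O(\beta\alpha^2)$.

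(b) Each arm forces the agent to run a $k$-digit counter in base $m$. A lap consists of $k$ stations. Consecutive laps are separated by one state, at which the run survives with probability $q$ and otherwise falls into a sink.

At station $i$, the agent chooses a digit $x\in\{0,\dots,m-1\}$ and follows a deterministic path of $2m$ states, indexed by $x$ and the incoming carry. Let $y=(x+\text{carry})\bmod m$.

* The first half of the path shows $r_i$ at offset $x$ and $\bar r_i$ at offset $m-1-x$.
* The second half shows $w_i$ at offset $y$ and $\bar w_i$ at offset $m-1-y$.

The first station receives carry $1$, and carries pass from station to station. A fixed initial lap writes $y=0$ at every station. Overflow at the last station leads to an absorbing goal labelled with all the $r_i$ and $\bar r_i$. There are $O(km^2)$ states. With $T=2km+1-m$, take
$$\varphi=F\,\mathrm{goal}\ \wedge\ \bigwedge_{i\le k}\Big(G(w_i\to F_{\le T}\,r_i)\wedge G(\bar w_i\to F_{\le T}\,\bar r_i)\Big).$$

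The two deadlines at station $i$ force the next chosen digit to satisfy $x\le y$ and $x\ge y$. A satisfying run must therefore count correctly and survive $m^k$ times, so an arm has value $q^{m^k}$. Take $q\in\{1/2,(1+\alpha)/2\}$ with $\alpha=4\epsilon/m^k$. The ratio of values is at least $1+4\epsilon$, and $\gamma=O(\alpha^2)$.

(c) Each arm has two states and shows $p$ independently at each step with probability $q$, where $q=\frac12\pm\frac1T$. Put $\bar q=1-q$. The formula says that $T+1$ consecutive occurrences of $p$ come before $T+1$ consecutive occurrences of $\neg p$. By [17], this has probability
$$\frac{q^T(1-\bar q^{\,T+1})}{q^T+\bar q^{\,T}-q^T\bar q^{\,T}} .$$
For $q=\frac12-\frac1T$ it is at most $(q/\bar q)^T\le e^{-4}$. By symmetry, the other arm has value at least $1-e^{-4}$. Additive error $1/4$ therefore requires choosing the better arm with probability above $1/2$, while $\gamma=O(T^{-2})$. $\square$
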